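# Server Stepsizes Decide Whether Federated Training of Normalized Models Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

We study server-side stepsizes for scale-invariant losses, the standard model of networks with normalization layers. For globally smooth losses, Malinovsky, Mishchenko and Richtárik showed that a small client stepsize suppresses the error of shuffled local passes, while a large server stepsize preserves speed. Their proof does not extend to scale-invariant losses, because averaging pulls the weights toward the origin, where the curvature is unbounded. We find a sharp threshold instead. Suppose that $C$ of $M$ clients each make one shuffled pass over $n$ examples, and the server multiplies their mean update by $\alpha$. If $\alpha>(1-\frac1n)\frac{C(M-1)}{M-C}$, then for every constant client stepsize the average squared gradient is almost surely $O(\log T/\sqrt T)$. If $\alpha$ is below this value, as it is for FedAvg whenever $C\ge2$, some problems have an error floor that does not vanish with the client stepsize. On a single node we prove matching upper and lower bounds: tuned Random Reshuffling needs $\Theta(\varepsilon^{-2}+\varepsilon^{-4}/(n\alpha))$ epochs. Its usual $\varepsilon^{-3}$ rate is thus lost, and the server stepsize improves $\varepsilon^{-4}$ to $\varepsilon^{-2}$.

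## 1 Introduction

Most modern networks contain normalization layers, and rescaling the weights that feed such a layer does not change the prediction. In centralized training this symmetry tunes the stepsize automatically. We ask what becomes of this effect when several locally trained models are merged.

### 1.1 Normalized models

A function $\phi$ is *scale-invariant* if $\phi(cx)=\phi(x)$ for all $c>0$. Examples include Rayleigh quotients, cosine losses, and the losses of fully normalized networks (Li et al., 2022). The gradient of such a function is orthogonal to $x$. Every SGD step therefore increases $\|x\|$, which lowers the effective stepsize.

### 1.2 Problem formulation

We minimize
$$
f(x)=\frac1M\sum_{m=1}^M f_m(x),\qquad f_m(x)=\frac1n\sum_{i=1}^n f_m^i(x),\qquad x\in\mathbb R^d\setminus\{0\},
$$
where $d,n\ge2$ and each $f_m^i$ is scale-invariant. Following Arora et al. (2019), we measure stationarity at the directions $\theta_t=x_t/\|x_t\|$ and write
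$$
\mathcal G_T=\frac1T\sum_{t=0}^{T-1}\|\nabla f(\theta_t)\|^2 .
$$

### 1.3 Ingredients and earlier work

**Local training and partial participation.** In FedAvg (McMahan et al., 2017), a sampled cohort of clients trains locally and the server averages the results. For smooth losses, heterogeneity causes a bias that shrinks with the client stepsize (Karimireddy et al., 2020; Charles and Konečný, 2020).

**Data shuffling.** On smooth non-convex problems, Random Reshuffling (RR) reaches $\|\nabla f\|\le\varepsilon$ in $O(\varepsilon^{-3})$ epochs (Mishchenko et al., 2020).

**Server stepsizes.** Malinovsky et al. (2022) added a server stepsize to these ingredients. Their method, Nastya, improves $\varepsilon^{-3}$ to $\varepsilon^{-2}$ under full participation. Jhunjhunwala et al. (2023) and Khaled et al. (2025) also analyze server stepsizes under global smoothness. Demidovich et al. (2024) allow $(L_0,L_1)$-smoothness. This still excludes our losses, whose Hessians scale as $\|x\|^{-2}$ while their gradients scale as $\|x\|^{-1}$.

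**Normalization.** Building on Wu et al. (2018), Arora et al. (2019) proved that centralized SGD converges on scale-invariant weights with any constant stepsize. Li et al. (2022) added weight decay, which is known to cause instabilities by shrinking the norm (Li et al., 2020; Lobacheva et al., 2021). In federated learning, Du et al. (2022) use automatic tuning to argue that client norms stay balanced. Wang et al. (2023) study mismatched batch statistics, a separate effect that is absent here.

**Table 1.** Scope of the closest convergence analyses.

| | Scale invariance | Local training | Partial participation | Shuffling | Server stepsize |
|---|---|---|---|---|---|
| Arora et al. (2019); Li et al. (2022) | ✓ | | | | |
| Khaled et al. (2025) | | ✓ | | | ✓ |
| Malinovsky et al. (2022); Demidovich et al. (2024) | | ✓ | ✓ | ✓ | ✓ |
| This paper | ✓ | ✓ | ✓ | ✓ | ✓ |

## 2 Summary of Contributions

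The analysis of Nastya needs a global smoothness constant, which a nonconstant scale-invariant loss does not have. Arora et al. avoid this need by using the monotonicity of $\|x_t\|$, which aggregation destroys.

> How large must the server stepsize be for federated training of a normalized model to converge, and how fast is it then?

- **A sharp threshold.** Above an explicit value $\alpha_c$, Nastya converges on every instance and for every client stepsize (Theorem 1). Below it, an error floor can persist for arbitrarily small client stepsizes (Theorem 4). The threshold depends only on $n$, $M$ and $C$.
- **Linear speedup without a schedule.** For a suitable problem-independent $\alpha$, constant stepsizes give a leading term $\tilde O(1/\sqrt{CT})$ for all $T$ simultaneously.
- **Tight complexity.** Theorem 2 covers every $\alpha\ge1$ with tuned stepsizes. On a single node, Theorem 3 matches it up to constants. The gain from the server stepsize is thus certified by a lower bound.

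To our knowledge, these are the first convergence guarantees and lower bounds for local training or shuffling on general scale-invariant losses.

## 3 Preliminaries

### 3.1 Scale invariance and smoothness

The following assumption, of the kind used by Arora et al. (2019) and Li et al. (2022), is in force throughout.

**Assumption 1.** Each $f_m^i$ is scale-invariant and $C^2$ on $\mathbb R^d\setminus\{0\}$, and $\|\nabla^2f_m^i(\theta)\|\le L$ whenever $\|\theta\|=1$.

### 3.2 Measures of data heterogeneity

For a unit vector $\theta$, let
$$
\zeta^2(\theta)=\frac1M\sum_m\|\nabla f_m(\theta)-\nabla f(\theta)\|^2,\qquad
\sigma^2(\theta)=\frac1{Mn}\sum_{m,i}\|\nabla f_m^i(\theta)-\nabla f_m(\theta)\|^2 .
$$
Their maxima over the sphere are denoted $\zeta^2$ and $\sigma^2$. Both are automatically at most $L^2$.

**Lemma 1** (Mishchenko et al., 2020). Draw $j$ of $N\ge2$ fixed vectors uniformly without replacement. The sample mean is unbiased, and its variance is $\frac{N-j}{j(N-1)}$ times the population variance.

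We define the sampling factor and the threshold by
$$
\rho=\frac{M-C}{C\max\{M-1,1\}}\le\frac1C,\qquad \alpha_c=\frac{1-1/n}{\rho},
$$
with $\alpha_c=\infty$ when $C=M$.

## 4 Nastya on Scale-Invariant Losses

We analyze the method of Malinovsky et al. (2022), with client stepsize $\gamma$ and server stepsize $\eta$.

**Algorithm 1 (Nastya).** In round $t=0,1,\dots$:

1. The server draws a uniform cohort $S_t$ of $C$ clients.
2. Each $m\in S_t$ sets $x_{t,m}^0=x_t$, draws a fresh uniform permutation $\pi_m$, and runs $x_{t,m}^{i+1}=x_{t,m}^i-\gamma\nabla f_m^{\pi_m^i}(x_{t,m}^i)$ for $i=0,\dots,n-1$.
3. With $\alpha=\eta/(\gamma n)$, the server sets $x_{t+1}=x_t+\frac\alpha C\sum_{m\in S_t}(x_{t,m}^n-x_t)$.

FedAvg and plain RR correspond to $\alpha=1$. If step 3 returns exactly $0$, the server keeps $x_t$. This cannot happen in the stepsize regimes of our quantitative bounds.

The *effective* client and server stepsizes are
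$$
\beta_t=\frac{\gamma}{\|x_t\|^2},\qquad a_t=\frac{\eta}{\|x_t\|^2}=\alpha n\beta_t ,
$$
and we put $b_t=1/a_t$. Fix a round, drop the index $t$, and divide all iterates by $\|x_t\|$. The local pass becomes
$$
y_m^0=\theta,\qquad y_m^{i+1}=y_m^i-\beta g_m^i,\qquad g_m^i=\nabla f_m^{\pi_m^i}(y_m^i).
$$
Let
$$
g_m=\frac1n\sum_i g_m^i,\qquad v_m=\frac1n\sum_i\|g_m^i-g_m\|^2,\qquad \bar g=\frac1C\sum_{m\in S}g_m .
$$
The rescaled new iterate is $\theta-a\bar g$. Hence $(\theta_t,a_t)$ is a Markov chain whose transitions depend on the stepsizes only through $\alpha$. Given $\alpha$, the client stepsize merely sets the initial state.

**Lemma 2 (norm identity).** All local iterates satisfy $\|y_m^i\|\ge1$, and $\|\theta-a\bar g\|^2=1+a^2X$, where
$$
X=\|\bar g\|^2+\frac1{\alpha nC}\sum_{m\in S}\big(v_m-(n-1)\|g_m\|^2\big).\tag{1}
$$
Consequently, whenever the update is nonzero,
$$
a_{t+1}=\frac{a_t}{1+a_t^2X_t},\qquad b_{t+1}^2=b_t^2+2X_t+a_t^2X_t^2.\tag{2}
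$$

## 5 Warm-up: How Normalization Slows Random Reshuffling

This section gives intuition only. For $M=1$ and $\alpha\ge1$, identity (1) reads
$$
X=\Big(1-\frac1\alpha\Big)\|\bar g\|^2+\frac1{\alpha n^2}\sum_i\|g^i\|^2\ge0.\tag{3}
$$
Shuffling cancels the sampling noise in $\bar g$ to first order. It cancels nothing in the sum of squares, so $b_t^2$ grows by at least about $\sigma^2/(n\alpha)$ per epoch. This forces $a_t\lesssim\sqrt{n\alpha}/(\sigma\sqrt t)$, whereas the $\varepsilon^{-3}$ rate of RR uses stepsizes of order $T^{-1/3}$. A large $\alpha$ postpones the premature decay.

### 5.1 From one node to many

Every client ends outside the unit ball, but the mean of their endpoints can lie inside it. At a stationary point with $a=0$, Lemma 1 shows that $\mathbb EX$ equals
$$
\Gamma(\theta)=\Big(\rho-\frac{1-1/n}{\alpha}\Big)\zeta^2(\theta)+\frac{\sigma^2(\theta)}{\alpha n}.\tag{4}
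$$
Client sampling pushes the weights outward and averaging pulls them inward. The coefficient of $\zeta^2$ changes sign at $\alpha_c$. When $\Gamma<0$, the effective stepsize grows until the iterates are disturbed, and a smaller $\gamma$ only delays this.

## 6 Theory

**Table 2.** Main results. The first row is for small $a_0$, and the last row fixes $n,M,C,\alpha$.

| Regime | Stepsizes | $\mathcal G_T$ |
|---|---|---|
| $\alpha>\alpha_c$ (Theorem 1) | constant | $\tilde O\big(L/(a_0T)+L\nu/\sqrt T\big)$ |
| $\alpha\ge1$ (Theorem 2) | tuned to $T$ | $O\big(L^2/T+L\nu/\sqrt T\big)$ |
| $M=1$, $\alpha\ge1$ (Theorem 3) | any $a_0\le1/L$ | $\Omega\big(L^2/T+L\nu/\sqrt T\big)$ |
| $M\ge2$, $\alpha<\alpha_c$ (Theorem 4) | any $\beta_0\le1/L$ | $\Omega(L^2)$ as $T\to\infty$ |

Here
$$
\nu^2=\rho\zeta^2+\frac{\zeta^2+\sigma^2/n}{\alpha}.
$$
We write $\nu^2(\theta)$ for the same expression in $\zeta^2(\theta)$ and $\sigma^2(\theta)$.

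### 6.1 Above the threshold

**Theorem 1.** Let $\alpha>\alpha_c$.

(i) For every $\gamma>0$ and $x_0\ne0$, almost surely $\mathcal G_T=O(\log T/\sqrt T)$, with a random constant.

(ii) Let $\kappa=\frac{\alpha\rho-1+1/n}{\alpha\rho+1}$, $\delta\in(0,1)$ and $k=\frac{12}\kappa+2\log\frac2\delta$. If $a_0\le\frac1{300kL}$, then with probability at least $1-\delta$, for all $T\ge1$,
$$
\mathcal G_T\le kL\Big(\frac2{a_0T}+\frac{9\nu}{\sqrt T}\Big)\Big(1+2\log\big(2+9a_0\nu\sqrt T\big)\Big).\tag{5}
$$

The choice $\alpha=2/\rho$ gives $\kappa\ge1/3$ and $\nu^2=O\big((\zeta^2+\sigma^2/n)/C\big)$, a linear speedup in the cohort size.

### 6.2 A known horizon

The next result includes full participation.

**Theorem 2.** Let $\alpha\ge1$, $k=12+2\log\frac2\delta$ and $1/a_0=300kL+3\nu\sqrt{kT}$. With probability at least $1-\delta$,
$$
\mathcal G_T\le\frac{2400k^2L^2}{T}+\frac{36k^{3/2}L\nu}{\sqrt T}.
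$$

### 6.3 A matching lower bound

**Theorem 3.** There is a universal $c>0$ with the following property. For all $n\ge2$, $\alpha\ge1$, $T\ge1$, $\bar\sigma\in[0,L]$ and $a_0\le1/L$, there are a single-node instance with $\sigma\le\bar\sigma$ and an initial direction such that, for every sequence of permutations,
$$
\min_{t\le T}\|\nabla f(\theta_t)\|^2\ge c\min\Big\{L^2,\ \frac L{a_0T}+\frac{L\bar\sigma}{\sqrt{n\alpha T}}\Big\}.
$$

**Complexity on a single node.** Take the best $a_0\le1/L$, a constant success probability, and $\varepsilon/L$ below a universal constant. Theorems 2 and 3 show that the worst-case number of epochs needed to reach $\|\nabla f\|\le\varepsilon$ is
$$
\Theta\Big(\frac{L^2}{\varepsilon^2}+\frac{L^2\sigma^2}{n\alpha\,\varepsilon^4}\Big).
$$
At $\alpha=1$, the non-convex theorem of Malinovsky et al. gives $O(\varepsilon^{-3})$ for globally smooth losses. That conclusion is therefore false for scale-invariant losses. The rate $\varepsilon^{-2}$ is attained exactly when $\alpha\gtrsim\sigma^2/(n\varepsilon^2)$.

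**Adding versus averaging.** For $M\gg C$ and large $n$, we have $\alpha_c\approx C$, so the server should add the client updates rather than average them. Ma et al. (2015) use adding to speed up convex primal-dual methods. FedExP (Jhunjhunwala et al., 2023) compares $\|\bar g\|^2$ with the mean of $\|g_m\|^2$, as (1) does, to choose a faster server step. In our setting this comparison determines whether convergence is guaranteed at all.

## 7 The Cost of a Small Server Stepsize

**Theorem 4.** Fix $n,M\ge2$, $C\le M$ and $0<\alpha<\alpha_c$. There are an instance in $\mathbb R^2$ with $\sigma=0$, an initial direction, and constants $c,K>0$ depending only on $n,M,C,\alpha$, such that for every $\gamma\le\|x_0\|^2/L$,
$$
\mathbb E\,\mathcal G_T\ge cL^2-\frac K{a_0^2T}\quad\text{for all }T,\qquad\liminf_{T\to\infty}\mathcal G_T\ge cL^2\quad\text{almost surely}.
$$

In the bounds of Malinovsky et al., the heterogeneity and sampling errors vanish as $\gamma\to0$ with $\alpha$ fixed. The floor above does not. Tuning $\gamma$ to the horizon avoids it, but only at the rate of SGD, even with full participation and no gradient noise.

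**Corollary 1.** Fix $n,M\ge2$, $C$ and $1\le\alpha<\alpha_c$. There is $c'>0$ such that, for all $T$ and $a_0\le1/L$, some instance with $\sigma=0$ has $\mathbb E\,\mathcal G_T\ge c'L^2/\sqrt T$.

The mechanism is present in every sufficiently heterogeneous problem.

**Proposition 1.** Fix $\alpha>0$, and let $\theta_*$ be a stationary point with $\Gamma(\theta_*)<0$. There is a neighborhood of $(\theta_*,0)$, independent of $\gamma$, such that almost surely $(\theta_t,a_t)$ lies outside it infinitely often.

With full participation, the hypothesis is $(n-1)\zeta^2(\theta_*)>\sigma^2(\theta_*)$, whatever the value of $\alpha$.

## 8 Limitations

We treat one scale-invariant parameter group, without weight decay, momentum or explicit renormalization, and we report no experiments. The upper bounds use fresh permutations. The case $\alpha=\alpha_c$ remains open. Theorem 3 covers $a_0\le1/L$, which contains the analog of the server stepsize range in the non-convex theorem of Malinovsky et al. With several clients, we prove tightness in $T$ below the threshold, but not in $C$, $\alpha$ or $\zeta$.

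## References

- S. Arora, Z. Li, K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. ICLR, 2019.
- Z. Charles, J. Konečný. On the outsized importance of learning rates in local update methods. Preprint, 2020.
- Y. Demidovich et al. Methods with local steps and random reshuffling for generally smooth non-convex federated optimization. arXiv:2412.02781, 2024.
- Z. Du et al. Rethinking normalization methods in federated learning. arXiv:2210.03277, 2022.
- D. Jhunjhunwala, S. Wang, G. Joshi. FedExP: Speeding up federated averaging via extrapolation. ICLR, 2023.
- S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
- A. Khaled et al. Understanding outer optimizers in Local SGD: Learning rates, momentum, and acceleration. arXiv:2509.10439, 2025.
- Z. Li, S. Bhojanapalli, M. Zaheer, S. Reddi, S. Kumar. Robust training of neural networks using scale invariant architectures. ICML, 2022.
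- Z. Li, K. Lyu, S. Arora. Reconciling modern deep learning with traditional optimization analyses: The intrinsic learning rate. NeurIPS, 2020.
- E. Lobacheva et al. On the periodic behavior of neural network training with batch normalization and weight decay. NeurIPS, 2021.
- C. Ma et al. Adding vs. averaging in distributed primal-dual optimization. ICML, 2015.
- G. Malinovsky, K. Mishchenko, P. Richtárik. Server-side stepsizes and sampling without replacement provably help in federated optimization. arXiv:2201.11066, 2022.
- B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
- K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: Simple analysis with vast improvements. NeurIPS, 2020.
- Y. Wang, Q. Shi, T.-H. Chang. Why batch normalization damage federated learning on non-IID data? Preprint, 2023.
- X. Wu, R. Ward, L. Bottou. WNGrad: Learn the learning rate in gradient descent. Preprint, 2018.

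# Appendix

## A Basic Facts and Notation

Within a round, $\mathbb E$ is conditional on the past, and gradients without an argument are evaluated at $\theta$. We imagine that all $M$ clients run their passes, independently of the cohort. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $1/p$ with probability at most $p$.

**Lemma 3.** Let $\phi$ be any of $f_m^i$, $f_m$, $f$. For $x,y\ne0$ and $c>0$,
$$
\langle\nabla\phi(x),x\rangle=0,\qquad\nabla\phi(cx)=\frac{\nabla\phi(x)}c,\qquad\|\nabla\phi(x)\|\le\frac L{\|x\|},\qquad|\phi(x)-\phi(y)|\le\pi L,
$$
$$
\|\nabla\phi(x)-\nabla\phi(y)\|\le\frac{L\|x-y\|}{\|x\|\,\|y\|}.\tag{6}
$$

*Proof.* The first line is standard (Li et al., 2022). Differentiating $\phi(cx)=\phi(x)$ gives the two identities, together with $\|\nabla^2\phi(x)\|\le L/\|x\|^2$ and $\nabla^2\phi(x)x=-\nabla\phi(x)$. The gradient bound follows. Integrating it along a great circle bounds the range.

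For (6), let $\iota(x)=x/\|x\|^2$, whose Jacobian has norm $\|x\|^{-2}$. The Jacobian of $\nabla\phi\circ\iota$ then has norm at most $L$, so this map is $L$-Lipschitz on $\mathbb R^d\setminus\{0\}$. Evaluate it at $\iota(x)$ and $\iota(y)$, which are at distance $\|x-y\|/(\|x\|\|y\|)$. ∎

**Proof of Lemma 2.** Orthogonality gives $\|y_m^i\|^2=1+\beta^2\sum_{j<i}\|g_m^j\|^2\ge1$. Put $h=n\beta=a/\alpha$. Since $y_m^n=\theta-hg_m$,
$$
1-2h\langle\theta,g_m\rangle+h^2\|g_m\|^2=1+\frac{h^2}n\big(\|g_m\|^2+v_m\big).
$$
Thus $-2\langle\theta,g_m\rangle=\frac hn\big(v_m-(n-1)\|g_m\|^2\big)$. Substituting into $\|\theta-a\bar g\|^2$ gives (1), and (2) follows. ∎

## B Large Server Stepsize

### B.1 One round

**Lemma 4.** Let $\alpha\ge1/2$ and $\ell=aL\le1/5$. Put $H^2=2\|\nabla f\|^2+\nu^2(\theta)$ and $D=f(\theta-a\bar g)-f(\theta)$. Then
$$
|X|\le2L^2,\qquad\mathbb E|X|\le6H^2,\qquad\mathbb EX\ge\Gamma(\theta)-\|\nabla f\|^2-15\ell H^2,
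$$
$$
|D|\le2\ell L,\qquad\mathbb ED^2\le3\ell^2H^2,\qquad\mathbb ED\le-a\|\nabla f\|^2+3La^2H^2 .
$$

*Proof.* **Local drift.** This step follows Malinovsky et al. (2022), with (6) and $\|y_m^i\|\ge1$ replacing global smoothness. Let $V_m=\frac1n\sum_{i<n}\mathbb E\|y_m^i-\theta\|^2$ and $\sigma_m^2=\frac1n\sum_i\|\nabla f_m^i-\nabla f_m\|^2$. By Lemma 1,
$$
\mathbb E\|y_m^i-\theta\|^2\le2\beta^2L^2\,i\,nV_m+2\beta^2\Big(i^2\|\nabla f_m\|^2+\frac{i(n-i)}{n-1}\sigma_m^2\Big).
$$
Averaging over $i$ gives $V_m\le h^2L^2V_m+\frac23h^2(\|\nabla f_m\|^2+\sigma_m^2/n)$. Since $hL\le1/2$, we get $V_m\le h^2(\|\nabla f_m\|^2+\sigma_m^2/n)$. Therefore
$$
\frac1{Mn}\sum_{m,i}\mathbb E\big\|g_m^i-\nabla f_m^{\pi_m^i}\big\|^2\le L^2h^2\alpha H^2\le2\ell^2H^2.\tag{7}
$$

**Bounds on $X$.** Write $X=Y_1^2+Y_2^2-Y_3^2$, where $Y_j\ge0$ and
$$
Y_1=\|\bar g\|,\qquad Y_2^2=\frac1{\alpha nC}\sum_{m\in S}v_m,\qquad Y_3^2=\frac{n-1}{\alpha nC}\sum_{m\in S}\|g_m\|^2 .
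$$
Since $\|g_m^i\|\le L$, we have $Y_1^2,Y_2^2\le L^2$ and $Y_3^2\le2L^2$. Hence $|X|\le2L^2$.

Let $\hat Y_j$ be the value of $Y_j$ when all gradients are evaluated at $\theta$. By Lemma 1, the second moments of $\hat Y_1,\hat Y_2,\hat Y_3$ are
$$
\|\nabla f\|^2+\rho\zeta^2(\theta),\qquad\frac{\sigma^2(\theta)}{\alpha n},\qquad\frac{1-1/n}\alpha\big(\|\nabla f\|^2+\zeta^2(\theta)\big),
$$
and each is at most $H^2$.

Each $Y_j$ is a seminorm of the array $(g_m^i)_{m\in S,\,i<n}$, bounded by $\sqrt2$ times its root mean square. So (7) gives $\mathbb E(Y_j-\hat Y_j)^2\le4\ell^2H^2$, and
$$
|\mathbb EY_j^2-\mathbb E\hat Y_j^2|\le2\ell H(2H+2\ell H)\le5\ell H^2 .
$$
In particular $\mathbb EY_j^2\le2H^2$. The bounds on $\mathbb E|X|$ and $\mathbb EX$ follow, using $1/\alpha\le2$.

**Bounds on $D$.** The segment from $\theta$ to $\theta-a\bar g$ stays at norm at least $4/5$. By (6),
$$
|D+a\langle\nabla f,\bar g\rangle|\le La^2\|\bar g\|^2 .
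$$
Thus $|D|\le\frac65\ell\|\bar g\|$, which gives the first two bounds. By (7), $\|\mathbb E\bar g-\nabla f\|\le\sqrt2\,\ell H$. Since $\|\nabla f\|\le H/\sqrt2$, we get $\langle\nabla f,\mathbb E\bar g\rangle\ge\|\nabla f\|^2-\ell H^2$. This gives the third bound. ∎

### B.2 Controlling the norm and the gradients together

Arora et al. (2019) charge second-order errors to the logarithm of the increasing norm. Our norm can also decrease, so we use an exponential supermartingale that controls both effects.

**Lemma 5.** Let $\alpha\ge1/2$. Suppose that $\Gamma(\theta)\ge\kappa\nu^2(\theta)-\omega^2$ on the sphere, where $\kappa\in(0,1]$. Let $k=\frac{12}\kappa+2\log\frac2\delta$ and $a_0\le\frac1{300kL}$. With probability at least $1-\delta$, inequality (5) holds for all $T$ such that $4k\omega^2a_0^2T\le1$.

*Proof.* Consider a round with $a\le2a_0$, so that $k\ell\le1/150$. Set
$$
Z=D/L-k\log(1+a^2X).
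$$
For $|z|\le1/2$ we have $-\log(1+z)\le-z+z^2$ and $|\log(1+z)|\le2|z|$. Lemma 4 gives $|Z|\le1$, $\mathbb EX^2\le12L^2H^2$, and
$$
\mathbb EX\ge(\kappa-15\ell)H^2-3\|\nabla f\|^2-\omega^2,\qquad\mathbb EZ^2\le(6+96k^2\ell^2)a^2H^2 .
$$
Consequently,
$$
\mathbb EZ+\mathbb EZ^2\le-\frac aL(1-3k\ell)\|\nabla f\|^2+ka^2\omega^2+\big(9+15k\ell+12k\ell^2+96k^2\ell^2-k\kappa\big)a^2H^2 .
$$
The last bracket is negative because $k\kappa\ge12$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain
$$
\mathbb E\exp\Big(Z+\frac a{2L}\|\nabla f\|^2-ka^2\omega^2\Big)\le1 .
$$
Also, $|X|\le2L^2$ implies $\mathbb E\exp\big((|X|-2\mathbb E|X|)/(2L^2)\big)\le1$.

Let $\tau$ be the first time that $a_t>2a_0$. Apply Ville's inequality to the two resulting products, stopped at $\tau$. The sum of the $Z$'s telescopes by (2). With probability at least $1-\delta$, for every admissible $T$ and all $t\le\min\{T,\tau\}$,
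$$
k\log\frac{a_t}{a_0}+\frac1{2L}\sum_{s<t}a_s\|\nabla f(\theta_s)\|^2\le\pi+1+\log\frac2\delta\le\frac k2,\tag{8}
$$
$$
\sum_{s<t}|X_s|\le12\sum_{s<t}H_s^2+kL^2.\tag{9}
$$
Inequality (8) gives $a_t\le\sqrt e\,a_0<2a_0$, so $\tau>T$.

Let $B=\max_{t\le T}b_t$. By (8) and $1+2\log x\le2x$,
$$
T\mathcal G_T\le kLB\Big(1+2\log\frac B{b_0}\Big)\le\frac{2kLB^2}{b_0}\le\frac{B^2}{150}.\tag{10}
$$
By (2), $b_{t+1}^2\le b_t^2+3|X_t|$. Then (9) and (10) give
$$
B^2\le b_0^2+72T\mathcal G_T+36T\nu^2+3kL^2\le2b_0^2+\frac{B^2}2+36T\nu^2 .
$$
Hence $B\le2b_0+9\nu\sqrt T$. Substitute this into the first inequality of (10). ∎

### B.3 Proof of Theorem 1

We have $\alpha>\alpha_c\ge1/2$, and (4) gives $\Gamma(\theta)\ge\kappa\nu^2(\theta)$. Part (ii) is thus Lemma 5 with $\omega=0$.

For part (i), let $r_t=\|x_t\|^2$. Conditionally on the permutations, Lemma 1 and $\rho\le1$ give $\mathbb E_S\|\bar g\|^2\ge\frac\rho M\sum_m\|g_m\|^2$. Put $c_0=\min\{\rho-\frac{1-1/n}\alpha,\frac1{\alpha n}\}>0$. For any stepsize, (1) yields
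$$
\mathbb EX\ge\frac{c_0}{Mn}\sum_{m,i}\mathbb E\|g_m^i\|^2\ge\frac{c_0}n\|\nabla f\|^2,
$$
where the last step keeps only $i=0$. The convention at the origin can only increase $r_{t+1}$, so
$$
A_t:=\mathbb E[r_{t+1}-r_t\mid x_t]\ge\frac{c_0\eta^2}{nr_t}\|\nabla f(\theta_t)\|^2 .
$$

**Bounded norms.** A round has finitely many equally likely outcomes, each of probability $p>0$. Fix $R\ge r_0$, let $R'=2R/p$, and let $\tau_R$ be the first time that $r_t>R$. For $t<\tau_R$,
$$
\mathbb E[\min\{r_{t+1},R'\}\mid x_t]-r_t\ge\min\{A_t,R\}.
$$
Indeed, either no outcome exceeds $R'$, or the left side is at least $pR'-R=R$. Summing gives $\mathbb E\sum_{t<\tau_R}\min\{A_t,R\}\le R'$. Letting $R$ range over the integers, we find that $\sum_t\|\nabla f(\theta_t)\|^2<\infty$ almost surely on $\{\sup r_t<\infty\}$.

**Unbounded norms.** Fix $\delta$. On $\{\sup r_t=\infty\}$, the first time at which $a_t\le1/(300kL)$ is finite. By the Markov property, part (ii) applies from that time on. The claimed rate therefore fails with probability at most $\delta$, and $\delta$ is arbitrary. ∎

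### B.4 Proof of Theorem 2

By (4), $\Gamma(\theta)\ge\nu^2(\theta)-2\zeta^2/\alpha$. Apply Lemma 5 with $\kappa=1$ and $\omega^2=2\nu^2$. The chosen $a_0$ satisfies $4k\omega^2a_0^2T\le8/9$ and $9a_0\nu\sqrt T\le1$. The last factor of (5) is then at most $4$, and $6\sqrt k+9\le9\sqrt k$ gives the stated bound. ∎

## C Small Server Stepsize

### C.1 Proof of Theorem 3

**The instance.** Let $x=(u,w)\in\mathbb R^{2N+1}\times\mathbb R$, with $u$ indexed by $j=-N,\dots,N$. Put
$$
\lambda_j=\frac jN,\qquad p_j=\frac{u_j^2}{\|u\|^2},\qquad R(x)=\frac12\sum_j\lambda_jp_j,\qquad\psi(x)=\arcsin\frac w{\|x\|}.
$$
Choose $s_1,\dots,s_n\in\{-1,0,1\}$ with zero sum and at most one zero. Let $\varsigma=\bar\sigma/L$. Let $\chi$ be a fixed smooth cutoff, equal to $1$ on $[-\pi/4,\pi/4]$ and to $0$ outside $[-\pi/3,\pi/3]$. Define
$$
f^i=\chi(\psi)\,(R+s_i\varsigma\psi).
$$
On the support we have $\|u\|\ge\|x\|/2$. Hence Assumption 1 holds with a universal constant $L_0\ge100$, independent of $N$, and the variance is at most $L_0^2\varsigma^2$.

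The final instance is this one multiplied by $L/L_0$. Absorbing the factor into the stepsizes, we may assume $a_0\le1/100$. Set
$$
A=\max\Big\{1,\ \min\big\{a_0T,\ 3\sqrt{n\alpha T}/\varsigma\big\}\Big\},\qquad N=\lceil3\sqrt A\,\rceil,
$$
so that $9A\le N^2\le16A$. Start from $w=0$ and $u_j\propto e^{-j^2}$. It suffices to prove $\|\nabla f(\theta_t)\|^2\ge1/(400A)$ for $t\le T$.

Let $\mu$ and $\mathcal V$ be the mean and variance of $\lambda_j$ under $p$. Then
$$
\frac{\partial R}{\partial u_j}=\frac{(\lambda_j-\mu)u_j}{\|u\|^2},\qquad\|\nabla R\|^2=\frac{\mathcal V}{\|u\|^2},\qquad\|\nabla\psi\|=\frac1{\|x\|},\qquad\nabla R\perp\nabla\psi .
$$

We prove by induction that $|\sin\psi(\theta_t)|\le0.1$. Assume this up to some time $t<T$; Steps 1 to 3 concern the rounds up to $t$. By (3), $h=n\beta\le a\le a_0$. Where $|\psi|\le\pi/4$ and $\|y\|\ge1$, component gradients have squared norm at most $3$. Each rescaled pass thus moves by at most $2h$ and stays in this region, where $\chi=1$ and $\|u\|^2\ge1/2$.

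**Step 1: the stepsizes decay.** Let $q=\|y^n\|^2-1\le3h^2/n$. At least two thirds of the $s_i$ are nonzero, so $\frac1n\sum_i\|g^i\|^2\ge\varsigma^2/2$. By (2) and (3),
$$
b_{s+1}^2\ge b_s^2+\frac{\varsigma^2}{n\alpha},\qquad h_{s+1}\le\frac{h_s}{1+\alpha q_s}.
$$
The first inequality, together with $a_s\le a_0$, gives $\sum_{s\le t}a_s\le A$. Since $\alpha q_s\le1$, the second gives
$$
\sum_{s\le t}\alpha h_sq_s\le2\sum_{s\le t}(h_s-h_{s+1})\le2a_0 .
$$

**Step 2: the profile keeps its width.** A local step multiplies $u_j$ by $1+e_i(\lambda_j)$, where $e_i$ is affine, $|e_i|\le5\beta$ on $[-1,1]$, and $|e_i'|\le2\beta$. Any partial product $P$ within a pass satisfies
$$
|P-1|\le6h,\qquad|P'|\le3h,\qquad|P''|\le5h^2 .
$$
The server multiplies $u_j$ by $Q(\lambda_j)$, where $Q=1+\alpha(P-1)$ and $P$ is the full product. Both $\log P$ and $\log Q$ have first derivative at most $4a$ and second derivative at most $22a^2\le a$ in absolute value.

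At every local or server iterate produced so far, we therefore have
$$
\log u_j=-j^2+\Psi(j/N),\qquad|\Psi'|\le4A,\qquad|\Psi''|\le A .
$$
The second differences of $\log u_j$ lie in $[-3,-1]$. The maximizing index $j_*$ is interior, because $4A/N<2N-1$. Hence $p_{j_*-1}+p_{j_*+1}\ge2e^{-3}p_{j_*}$, which gives $p_{j_*}\le0.91$. Also $p_{j_*\pm l}\le e^{-l(l-1)}$. It follows that
$$
\frac1{25N^2}\le\frac{1-\sum_jp_j^2}{2N^2}\le\mathcal V\le\frac2{N^2}\sum_{l\ge1}l^2e^{-l(l-1)}\le\frac4{N^2}.\tag{11}
$$

**Step 3: the angle stays small.** The $\psi$-part of a local step with sign $s$ changes $\psi$ by $-s\arctan(\beta\varsigma/\|y^i\|^2)$. The signs sum to zero and $1\le\|y^i\|^2\le1+q$. Over a pass, these changes therefore sum to at most $hq$ in absolute value.

The $R$-part of the step is orthogonal to $u$ and leaves $w$ fixed. It multiplies $\|u\|$ by a factor between $1$ and $1+\beta^2\|\nabla R\|^2$, so by (11) it changes $\psi$ by at most $8\beta^2/N^2$. Thus
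$$
|\psi(y^n)-\psi(\theta)|\le hq+4h^2/N^2 .
$$
The server iterate $\theta+\alpha(y^n-\theta)$ has norm at least $r=\alpha\|y^n\|-\alpha+1\ge1$. Its last coordinate is
$$
r\sin\psi(\theta)+\alpha\|y^n\|\big(\sin\psi(y^n)-\sin\psi(\theta)\big).
$$
So $|\sin\psi|$ grows by at most $2(\alpha hq+4a^2/N^2)$ per round. By Step 1, the total is at most $5a_0<0.1$, which closes the induction.

Finally, $f=R$ near each $\theta_t$. By (11), $\|\nabla f(\theta_t)\|^2\ge\mathcal V\ge1/(400A)$. ∎

### C.2 Proof of Theorem 4

We trap the chain in a compact set, on which $b_t^2$ decreases unless gradients are large. The clients have unequal curvatures, the usual way to create bias from local steps (Karimireddy et al., 2020; Charles and Konečný, 2020).

**The instance.** Fix an even $C^2$ function $\Phi$ with $\Phi'(z)=z$ for $|z|\le8$, $0\le\Phi''\le1$ and $|\Phi'|\le9$. For $\lambda\in(1,1.1]$, set
$$
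(\lambda_1,s_1)=(\lambda,-1/\lambda),\qquad(\lambda_m,s_m)=\big(1,1/(M-1)\big)\quad\text{for }m\ge2 .
$$
Then $|s_m|\le1$ and $\sum_m\lambda_ms_m=0$. With $\psi$ the polar angle and $\xi>0$ small, let
$$
f_m^i=\lambda_m\xi^2\,\Phi(\psi/\xi-s_m)\qquad\text{for }|\psi|\le1,
$$
extended to a $C^2$ function on the circle. We choose $\lambda$ first and $\xi$ afterwards.

The smoothness constant satisfies $L\ge1$, so $\beta_0\le1$. Other values of $L$ follow by rescaling the losses. We use the state $(z,\beta)$ with $z=\psi/\xi$, and start at $z=0$.

**The limit $\xi\to0$.** In complex notation, a local step multiplies $y$ by
$$
1-\mathrm i\,\beta\xi\lambda_m\Phi'(z-s_m)/|y|^2 .
$$
The local values of $z$ therefore converge to the scalar recursion
$$
z_m^{i+1}=z_m^i-\beta p_m^i,\qquad p_m^i=\lambda_m\Phi'(z_m^i-s_m).
$$
Put $P_m=\sum_ip_m^i$ and $Q_m=\sum_i(p_m^i)^2$. Bars denote cohort means, and a superscript $+$ denotes the next state. Uniformly for bounded $z$ and $\beta\in(0,1.2]$,
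$$
\frac{z^+-z}\beta\to-\alpha\bar P,\qquad\frac{\alpha n^2X}{\xi^2}\to\alpha\bar P^2+\bar Q-\overline{P^2}.\tag{12}
$$
The limits are continuous up to and including $\beta=0$.

**Step 1: the direction stays bounded.** Let $\beta\le1.2$, so that $\beta\lambda_m\le1.32$. For $\beta>0$, each scalar step strictly reduces a nonzero $|z-s_m|$. Hence $P_m$ has the strict sign of $z$ when $|z|\ge2$, and this also holds at $\beta=0$. For small $\xi$, the true server step at such bounded $z$ points toward $0$.

If $\alpha\ge1$, the limiting step has length at most $12\alpha n$, and we take $R=2+13\alpha n$.

If $\alpha<1$, we take $R=6$. For $|z|\le6$ we have $\beta P_m=(1-(1-\beta\lambda_m)^n)(z-s_m)$, so the limiting step has length at most $1.04(|z|+1)$.

In both cases, $|z|\le R$ implies $|z^+|\le R$ for small $\xi$.

**Step 2: the stepsize stays bounded.** We claim that $X\ge0$ for every cohort whenever $\beta\in[1.1,1.2]$ and $|z|\le R$.

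First let $|z|\le6$. The passes stay where $\Phi'$ is linear. Each true local step multiplies $z-s_m$ by $\varrho_m+o(1)$, where $\varrho_m=1-\beta\lambda_m\in[-0.32,-0.1]$. Therefore, uniformly,
$$
\sum_i\|g_m^i\|^2-\Big\|\sum_ig_m^i\Big\|^2=\lambda_m^2\xi^2(z-s_m)^2\Big(\sum_{i<n}\varrho_m^{2i}-\Big(\sum_{i<n}\varrho_m^i\Big)^2+o(1)\Big).
$$
The first sum on the right is at least $1.01$, and the second lies in $(0,1)$. The left side equals $n\big(v_m-(n-1)\|g_m\|^2\big)$, so $X\ge0$ by (1).

Now let $6<|z|\le R$, which occurs only if $\alpha\ge1$. The second limit in (12) is at least $\bar Q$ minus the cohort variance of $P_m$, and $\bar Q\ge25$. At $\lambda=1$ we have $\beta P_m=J(z-s_m)$, where $J$ is the identity minus a nonexpansive map. Thus $|P_m-J(z)/\beta|\le2$, the variance is at most $4$, and the limit is at least $21$. By compactness, we can fix $\lambda>1$ so that it stays above $20$. The claim follows for small $\xi$.

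By (2), $\beta^+=\beta(1+O(\xi^2))$, so $\beta$ cannot jump over $[1.1,1.2]$. The set
$$
\mathcal K=[-R,R]\times[0,1.2]
$$
is therefore invariant. For small $\xi$, all visited angles lie in $[-1,1]$.

**Step 3: small gradients force the norm down.** Let $F(z)=\frac1M\sum_m\lambda_m\Phi'(z-s_m)$, so that $\|\nabla f(\theta)\|=\xi|F(z)|$. The function $F$ is nondecreasing and is a positive multiple of $z$ near $0$, so it vanishes only at $0$. In the limiting system, define the continuous functions
$$
U(z,\beta)=\lim_{\xi\to0}\mathbb EX/\xi^2,\qquad W(z,\beta)=F(z)^2+\mathbb EF(z^+)^2 .
$$

Let $\varphi(w)=\sum_{i<n}(1-w)^i$. This function strictly decreases on $[0,1.32]$. For $w\le1$ this is clear, and for $w>1$ the sum $-\varphi'(w)$ alternates with decreasing terms. At $z=0$ and $\beta>0$,
$$
\mathbb Ez^+=\frac{\alpha\beta}M\big(\varphi(\beta)-\varphi(\lambda\beta)\big)>0 .
$$
So $W$ vanishes on $\mathcal K$ only at $(0,0)$. At that point, $\alpha<\alpha_c$ gives
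$$
U(0,0)=\Big(\rho-\frac{1-1/n}\alpha\Big)\frac1M\sum_m\lambda_m^2s_m^2<0 .
$$
By compactness, $U\le-c_1+K_1W$ on $\mathcal K$ for some $c_1,K_1>0$.

Now fix $\xi$ small enough. Since $a^2X^2=O(\xi^4)$, identity (2) and uniform convergence give
$$
\mathbb E\Big[b_{t+1}^2-b_t^2-2K_1\big(\|\nabla f(\theta_t)\|^2+\|\nabla f(\theta_{t+1})\|^2\big)\,\Big|\,x_t\Big]\le-c_1\xi^2.\tag{13}
$$
Sum over $t<T$ and use $b_T^2\ge0$:
$$
4K_1\big(T\,\mathbb E\,\mathcal G_T+L^2\big)\ge c_1\xi^2T-b_0^2 .
$$
Since $L\le\alpha nb_0$, this proves the bound in expectation. The variables inside (13) are bounded, so the martingale strong law gives $\liminf_T\mathcal G_T\ge c_1\xi^2/(4K_1)$ almost surely. None of the constants depends on $\gamma$. ∎

### C.3 Proof of Corollary 1

Take $c,K$ from Theorem 4. If $K/(a_0^2T)\le cL^2/2$, use the instance of that theorem. Otherwise $L/(a_0T)\ge L^2\sqrt{c/(2KT)}$. In that case, give every client the instance of Theorem 3 with $\bar\sigma=0$. All local passes then coincide, so the single-node bound applies. ∎

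### C.4 Proof of Proposition 1

The drift $\mathbb E[2X+a^2X^2]$ in (2) is continuous in $(\theta,a)$ and equals $2\Gamma(\theta_*)$ at $(\theta_*,0)$. On a small neighborhood of that point, it is at most $\Gamma(\theta_*)<0$ and the update is nonzero. Since $b_t^2\ge0$, optional stopping shows that a chain in this neighborhood at time $t$ leaves it in expected time at most $b_t^2/|\Gamma(\theta_*)|$. This holds for every $t$, which proves the claim. ∎
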